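# Simultaneous stabilization of three plants: a sign test for 1D triples not of scalar type, and undecidability for 3D systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when three linear plants in $n$ variables have a common stabilizing controller, stability meaning the absence of poles in the closed unit polydisc. The reduced minors of the plants form a matrix with three rows. Let $J$ be the ideal of its $3\times3$ minors, and assume that $J$ has finitely many complex zeros. We prove that three stabilizable plants have a common controller if and only if a sign condition holds at the real zeros of $J$ in the unit cube, provided that $n=1$ or that the plants have one input or one output. For $n=1$ this settles every triple of distinct plants of any size, except the triples whose differences are scalar multiples of one rank-one matrix. Scalar plants fall under this exception. We then prove that for $n\geq3$ no algorithm decides whether three $3\times8$ plants with rational coefficients have a common stabilizing controller, even when $J$ has no zeros. The general 2D case remains open.

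## 1. Introduction

In the fractional representation approach, a multidimensional ($n$D) plant is a matrix $P\in\mathbb R(z_1,\dots,z_n)^{q\times r}$. A closed loop is called stable when it has no pole in
$$\overline{\mathbb U}^n=\{z\in\mathbb C^n : |z_1|\le1,\dots,|z_n|\le1\}.$$
Write $P=D^{-1}N$ with polynomial $D$ and $N$. Dividing the $q\times q$ minors of $(D\;\;{-N})$ by their gcd gives the vector $p$ of *reduced minors*. The plant is stabilizable exactly when $p$ has no zero in $\overline{\mathbb U}^n$ (Lin, 1998; Quadrat, 2003). When $p$ has finitely many zeros, Bouzidi, Cluzeau, Moroz and Quadrat (2017) gave exact algorithms that test this condition and produce a controller. We ask how far such effective methods extend when one controller must stabilize several plants.

For two 1D plants, the answer is the parity interlacing property, a sign condition on the real axis (Youla et al., 1974; Saeks and Murray, 1982; Vidyasagar and Viswanadham, 1982). Two $n$D plants face additional winding number obstructions (Shankar, 1994; Ying, 1998).

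Three plants are much harder. For scalar 1D plants, real-axis conditions do not suffice (Blondel et al., 1994). Moreover, no criterion can be built from arithmetic operations and sign tests on the coefficients (Blondel and Gevers, 1993), although this does not rule out an algorithm. Positive results concern generic families (Ghosh and Byrnes, 1983), interpolation methods for one input or one output (Ghosh, 1986), and special families such as segments (Qiu, 2026) or the Belgian chocolate problem (Ji et al., 2026).

Let $P_0,P_1,P_2$ be plants of the same size with vectors of reduced minors $p_0,p_1,p_2$. Let $J$ be the ideal generated by the $3\times3$ minors of the matrix with rows $p_i$, and let $V(J)\subset\mathbb C^n$ be its zero set.

Our first contribution (Theorem 4) is a necessary and sufficient sign condition. It applies when $V(J)$ is finite and either $n=1$ or $\min(q,r)=1$. Say that a triple is *of scalar type* if $P_i=P_0+\varphi_iE$ with scalar rational functions $\varphi_i$ and a rational matrix $E$ of rank one. For three distinct 1D plants, $V(J)$ is finite unless the triple is of scalar type. In one variable, the phenomenon found by Blondel and Gevers is therefore confined to scalar type. No genericity assumption is needed for the other triples.

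Our second contribution (Theorem 8) is that the problem for three $3\times8$ plants is algorithmically undecidable when $n\geq3$, even if $V(J)=\emptyset$. The proof encodes Hilbert's tenth problem in the topology of the controller on a real cube. It uses equations in a free group with constraints on exponent sums, following Büchi and Senger (1988) and Ciobanu and Garreta (2022). The idea that extension problems for continuous maps can encode Diophantine equations appears in Čadek et al. (2014). We know of no earlier undecidability theorem for three plants.

Section 2 collects the facts we need on reduced minors. Section 3 proves the sign test and Section 4 proves undecidability. Section 5 gives examples.

## 2. Preliminaries on reduced minors

A polynomial is *stable* if it has no zero in $\overline{\mathbb U}^n$. For a compact set $K\subset\mathbb C^n$, let $A_K$ be the ring of real rational functions whose reduced denominator has no zero in $K$. A controller $C\in\mathbb R(z)^{r\times q}$ *stabilizes $P$ on $K$* if $\det(I-PC)\not\equiv0$ and
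$$\Pi=\begin{pmatrix}I\\ C\end{pmatrix}(I-PC)^{-1}\begin{pmatrix}I&-P\end{pmatrix}$$
has entries in $A_K$. When $K$ is not mentioned, it is $\overline{\mathbb U}^n$.

Put $m=q+r$. Write $C=T_2T_1^{-1}$ with $T=\binom{T_1}{T_2}\in\mathbb R[z]^{m\times q}$, and let $c$ be the vector of reduced $q\times q$ minors of $T$. The following fact is standard (compare Lin, 1998).

**Lemma 1.** *The controller $C$ stabilizes $P$ on $K$ if and only if $\langle p,c\rangle=\sum_Sp_Sc_S$ has no zero in $K$.*

*Proof.* With $R=(D\;\;{-N})$ we have $\Pi=T(RT)^{-1}R$. By the Cauchy–Binet formula, the $q\times q$ minors of $\Pi$ are the fractions $c_Sp_{S'}/\langle p,c\rangle$. Their numerators have gcd $1$, so every zero of $\langle p,c\rangle$ is a pole of one of them.

Conversely, let $E_{ij}$ be a matrix unit. Then
$$1+\Pi_{ji}=\det\big(R(I+E_{ij})T\big)/\det(RT).$$
This is a bilinear form in $p$ and $c$ divided by $\langle p,c\rangle$. ∎

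**Theorem 2** (Polydisc Nullstellensatz; Bridges et al., 2004). *An ideal of $\mathbb R[z]$ without zeros in $K=\rho\,\overline{\mathbb U}^n$ contains a polynomial without zeros in $K$.*

The real statement follows from the complex one on multiplying by the conjugate polynomial.

We identify $p(z)$ with the alternating $q$-form $\ell$ that sends an $m\times q$ matrix $T$ to $\sum_Sp_S(z)\det T_S$. This form is *decomposable*, that is, a wedge product of linear forms. For any $q$-form $\ell\neq0$, let $\iota_t\ell$ denote its contraction with a vector $t$. The *kernel* of $\ell$ is $\{t:\iota_t\ell=0\}$, and the *support* of $\ell$ is the annihilator of its kernel. We use the following classical facts.

- The kernel has codimension $q$ if $\ell$ is decomposable, and at least $q+2$ otherwise.
- If $\ell$ is decomposable with support $W$ and $\iota_t\ell\ne0$, then $\iota_t\ell$ is decomposable with support $W\cap t^\perp$.
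- A sum of two nonzero decomposable forms is decomposable or zero if and only if their supports meet in dimension at least $q-1$.

Away from poles, the supports attached to $P_i$ and $P_j$ meet in dimension $q-\operatorname{rank}(P_i-P_j)$.

Up to fixed signs and a common factor, the reduced minors are the minors of $P$ of all sizes, including the empty minor $1$. Transposing the plants therefore applies one signed permutation to all the $p_i$. Also, $C$ stabilizes $P$ if and only if $C^T$ stabilizes $P^T$.

**Lemma 3.** *For three distinct plants, $J=0$ if and only if the triple is of scalar type.*

*Proof.* The minors of $P_0+\varphi E$ are affine in $\varphi$ when $E$ has rank one. Hence scalar type implies $J=0$.

Conversely, normalize the forms over $\mathbb R(z)$ so that the empty minor is $1$. A linear dependence then reads $\ell_2=(1-\varphi)\ell_0+\varphi\ell_1$ with $\varphi\ne0,1$. The $1\times1$ minors give $P_2-P_0=\varphi(P_1-P_0)$. Decomposability of $\ell_2$ gives $\operatorname{rank}(P_1-P_0)=1$. ∎

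## 3. An effective test for three plants

**Theorem 4.** *Let $P_0,P_1,P_2\in\mathbb R(z_1,\dots,z_n)^{q\times r}$ be stabilizable plants such that $V(J)$ is finite. Assume that $n=1$ or $\min(q,r)=1$. The plants have a common stabilizing controller if and only if there are signs $\sigma_i\in\{\pm1\}$ such that*
$$0\notin\operatorname{conv}\{\sigma_0p_0(z),\sigma_1p_1(z),\sigma_2p_2(z)\}\quad\text{for all }z\in V(J)\cap[-1,1]^n.\tag{S}$$
*The controller can then be chosen without a pole at the origin.*

Outside $V(J)$ the three vectors are independent, so (S) is equivalent to the same condition on all of $[-1,1]^n$.

The proof uses three lemmas. The first treats one output, by the classical method of interpolation with units.

**Lemma 5.** *Let $\Lambda\in\mathbb R[z]^{3\times m}$ have rows $\lambda_i$ without zeros in $\overline{\mathbb U}^n$. Assume that the ideal $I$ of its $3\times3$ minors has finitely many zeros, and that $0\notin\operatorname{conv}\{\lambda_i(z)\}$ on $[-1,1]^n$. Then there is $t\in\mathbb R[z]^m$ such that the three polynomials $\lambda_it$ are stable.*

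*Proof.* Write $I=I'\cap I''$, where the real ideals $I'$ and $I''$ have their zeros in and outside $\overline{\mathbb U}^n$ respectively. By separation and interpolation, choose $t_0\in\mathbb R[z]^m$ such that each $\lambda_it_0$ is nonzero on $V(I')$ and positive at the real points of $V(I')$.

The algebra $\mathbb R[z]/I'$ is a product of finite-dimensional local algebras with residue fields $\mathbb R$ or $\mathbb C$. Hence $\lambda_it_0=\exp(\eta_i)$ in this algebra, for some $\eta_i\in\mathbb R[z]$. The partial sums of $\sum_j\eta_i^j/j!$ converge to $\lambda_it_0$ modulo $I'$. They also converge uniformly on the polydisc to the zero-free function $e^{\eta_i}$. Correct a long partial sum by a small element of a fixed linear complement of $I'$. This gives a stable polynomial $u_i\equiv\lambda_it_0\pmod{I'}$.

By Theorem 2, there is a stable $s\in I''$. With $u=(u_0,u_1,u_2)^T$, the entries of $s(u-\Lambda t_0)$ lie in $I$. By Cramer's rule this vector equals $\Lambda t_1$ for some polynomial vector $t_1$. Then $\Lambda(st_0+t_1)=su$. ∎

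The second lemma shows that, at a single real point, the Plücker relations neither empty nor disconnect the set of admissible controller values.

**Lemma 6.** *Let $\ell_0,\ell_1,\ell_2$ be decomposable $q$-forms on $\mathbb R^m$ with $0\notin\operatorname{conv}\{\ell_i\}$. Then*
$$O=\{T\in\mathbb R^{m\times q}:\ell_i(T)>0,\ i=0,1,2\}$$
*is nonempty and connected.*

*Proof.* We use induction on $q$. For $q=1$, the set is convex, and it is nonempty by separation.

Let $q\ge2$. For $\tau$ in the standard triangle $\Delta$, put $\ell_\tau=\sum\tau_i\ell_i\neq0$. Define
$$\tilde B=\{(\tau,t)\in\Delta\times\mathbb R^m:\iota_t\ell_\tau=0\},$$
and let $B$ be its projection to $\mathbb R^m$, a closed set. Consider the map that sends $T\in O$ to its first column. It is open. By induction, its image is $\mathbb R^m\setminus B$ and its fibres are connected. It suffices to prove that $\mathbb R^m\setminus B$ has exactly one component.

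We use cohomology with compact supports and coefficients in $\mathbb Z/2$. The projection $\tilde B\to B$ is proper with convex fibres. By the Vietoris–Begle theorem, $H_c^*(B)=H_c^*(\tilde B)$.

Let $\Gamma\subset\Delta$ be the compact set where $\ell_\tau$ is decomposable. Over $\Gamma$, the set $\tilde B$ is a vector bundle of rank $m-q$. The rest of $\tilde B$ is semialgebraic of dimension at most $2+(m-q-2)\le m-2$. Restriction and the Thom isomorphism therefore give injections
$$H_c^{m-1}(B)\hookrightarrow H^{q-1}(\Gamma),\qquad H_c^{m}(B)\hookrightarrow H^{q}(\Gamma).$$
As $\Gamma$ is planar, its cohomology vanishes in degrees at least $2$.

It remains to show that $H^1(\Gamma)=0$ when $q=2$. In that case $\Gamma$ is defined in $\Delta$ by $\ell_\tau\wedge\ell_\tau=0$. These are quadratic equations satisfied by the three vertices. If $H^1(\Gamma)\neq0$, the complement of $\Gamma$ in the plane of $\Delta$ has a bounded component, which lies in $\Delta$. For one of the quadratic polynomials $f$, the set $\{f\neq0\}$ then has a component inside $\Delta$. So $\{f=0\}$ is an ellipse contained in $\Delta$. Such an ellipse cannot pass through a vertex, a contradiction.

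Thus $H_c^{m-1}(B)=H_c^m(B)=0$. It follows that $H_c^m(\mathbb R^m\setminus B)\cong H_c^m(\mathbb R^m)=\mathbb Z/2$, which means that there is exactly one component. ∎

The third lemma allows a reduction to one output.

**Lemma 7.** *Let $q\geq2$, and let $\ell_0,\ell_1,\ell_2$ be linearly independent decomposable $q$-forms on $\mathbb R^m$ with supports $W_i$. Assume that $\dim(W_0\cap W_1)\le q-2$ or that $\dim(W_0\cap W_1\cap W_2)=q-1$. Then there is $T'\in\mathbb R^{m\times(q-1)}$ such that the linear forms $\ell_i(T',\cdot)$ are independent.*

*Proof.* In the second case, write $\ell_i=\omega\wedge\theta_i$ with a common decomposable $(q-1)$-form $\omega$. The $\theta_i$ are independent on $\ker\omega$, so any $T'$ with $\omega(T')\ne0$ works.

In the first case, $\ell_0+\ell_1$ is not decomposable. The $\tau\in\mathbb{RP}^2$ for which $\ell_\tau$ is decomposable thus form a set of dimension at most one. The union of all the kernels $\ker\ell_\tau$ has dimension at most $m-q+1<m$. For generic $t$, the forms $\iota_t\ell_i$ are therefore independent. This proves the case $q=2$. If $q\ge3$, a generic $t$ also satisfies $\dim(W_0\cap W_1\cap t^\perp)\le q-3$, and we conclude by induction. ∎

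*Proof of Theorem 4.* Suppose that a common controller exists. By Lemma 1, each $\langle p_i,c\rangle$ has a constant sign $\sigma_i$ on the real cube. This gives (S).

Conversely, assume (S) and replace $p_i$ by $\sigma_ip_i$. Let $\ell_i$ be the corresponding forms. It suffices to find a polynomial matrix $T$ such that the three $\ell_i(T)$ are stable. Indeed, a small constant perturbation then makes $T_1(0)$ invertible. For $C=T_2T_1^{-1}$, the polynomial $\langle p_i,c\rangle$ divides $\ell_i(T)$, and Lemma 1 applies.

If $\min(q,r)=1$, transpose if necessary so that $q=1$, and apply Lemma 5.

Now let $n=1$ and $q,r\ge2$. The $p_i$ have no complex zeros. Choose a real $z_0\notin V(J)$ that is not a pole of any plant. If some $(P_i-P_j)(z_0)$ has rank at least two, the first hypothesis of Lemma 7 holds at $z_0$ after renumbering. Otherwise the three differences have rank one, so they share their column space or their row space. After transposing if necessary, they share their column space, and the second hypothesis holds.

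For $z\in[-1,1]$, let $O_z$ be the set given by Lemma 6. Any compact subset of $O_z$ lies in $O_{z'}$ for all $z'$ near $z$. We can thus divide $[-1,1]$ into finitely many closed intervals, on each of which some constant matrix belongs to $O_z$. At each division point $z$, join the two constants by a path in $O_z$, traversed over a sufficiently short interval. This gives a continuous selection. By Weierstrass approximation, there is a real polynomial matrix $(T',t)$ with $\ell_i(T',t)>0$ on $[-1,1]$.

Replace $T'$ by $T'+Z$, where $Z$ is a small generic real constant matrix, and put $\lambda_i=\ell_i(T'+Z,\cdot)$. We check the hypotheses of Lemma 5.

- For small $Z$, the polynomials $\lambda_it$ are still positive on $[-1,1]$. This gives the convexity hypothesis.
- For generic $Z$, Lemma 7 shows that the $\lambda_i(z_0)$ are independent. Their $3\times3$ minors then have finitely many common zeros.
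- For fixed $z\in\mathbb C$, the equality $\lambda_i(z)=0$ says that $q-1$ vectors are dependent in the $q$-dimensional space $\mathbb C^m/\ker\ell_i(z)$. This condition has codimension two in $Z$. As $z$ has dimension one, for generic $Z$ it holds at no point.

Lemma 5 now provides a new last column for which all three $\ell_i(T)$ are stable. ∎

For rational coefficients, Theorem 4 gives the following algorithm. The zeros of each $p_i$ lie in $V(J)$, so the stabilizability test of Bouzidi et al. (2017) applies in Step 2.

> **Algorithm** `HaveCommonController`
>
> **Input:** three plants over $\mathbb Q$ with $V(J)$ finite, and with $n=1$ or $\min(q,r)=1$.
>
> 1. Compute $p_0,p_1,p_2$ and $J$.
> 2. If some $p_i$ has a zero in $\overline{\mathbb U}^n$, return `False`.
> 3. Compute the points of $V(J)\cap[-1,1]^n$ as real algebraic points.
> 4. Test (S) for the four sign vectors with $\sigma_0=1$. Return `True` if one of them passes, and `False` otherwise.

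## 4. Undecidability for three 3D plants

When $V(J)=\emptyset$, condition (S) is vacuous. In three variables this case is already undecidable.

**Theorem 8.** *There is an algorithm that takes a Diophantine equation and returns plants $P_0=0$, $P_1$, $P_2\in\mathbb Q(z_1,z_2,z_3)^{3\times8}$, without poles at the origin and with $V(J)=\emptyset$, such that:*

*(a) if the equation has an integer solution, then for every compact $K\subset\mathbb C^3$ some controller stabilizes all three plants on $K$;*

*(b) if it has none, then no controller stabilizes all three plants on $[-1,1]^3$.*

Throughout this section, $\nu\in\{1,2\}$, $o_\nu=(\nu,0)$ and $\Omega=\mathbb R^2\setminus\{o_1,o_2\}$. We write $\chi_\nu$ for the winding number of a loop about $o_\nu$. The group $F=\pi_1(\Omega,0)$ is free on generators $\alpha,\beta$, on which $(\chi_1,\chi_2)$ takes the values $(1,0)$ and $(0,1)$.

### 4.1 Equations in a free group

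A *system* has unknowns $g_2,\dots,g_M$ in $F$, and we set $g_1=1$. Its equations have the forms
$$\text{(E1)}\ \ g_i=\kappa,\qquad\text{(E2)}\ \ g_ig_j=g_l,\qquad\text{(E3)}\ \ \chi_\nu(g_i)=\chi_\nu(g_j).$$
Here $\kappa\in F$, and $i,j,l\ge2$ are distinct. We need the following version of the Büchi–Senger encoding, which tolerates a doubling of winding numbers.

**Lemma 9.** *From a Diophantine equation one can compute a system $\Sigma$ with the following properties.*

*(a) If the equation has an integer solution, then $\Sigma$ has a solution in $F$.*

*(b) Let $\phi:F\to\pi_1(\Omega,x_*)$ be a homomorphism with $\chi_\nu\circ\phi=m_\nu\chi_\nu$, where $m_\nu=\pm2$. Suppose that $\Sigma$, with each $\kappa$ replaced by $\phi(\kappa)$, has a solution in $\pi_1(\Omega,x_*)$. Then the equation has an integer solution.*

*Proof.* Rewrite the equation as a list of equations of the forms $y=1$, $y+y'=y''$ and $yy'=y''$. For each variable $y$ of this list, add a new variable $\hat y$ and the equation $y\cdot y=\hat y$.

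Introduce an unknown $g_y$ for every variable, and two unknowns fixed by (E1) to be $\beta$ and $\alpha\beta$. Commutation of two unknowns is expressed by two equations (E2) with the same new right-hand side.

Encode $y=1$ by $g_y=\alpha$. For each sum or product, take new unknowns $s,s',s''$ whose values under $\chi_1$ are required to equal those of $g_y,g_{y'},g_{y''}$. For a sum, impose $ss'=s''$. For a product, impose
$$\chi_2(s)=\chi_2(\beta),\qquad[s',\alpha\beta]=1,\qquad[s,s'']=1,\qquad\chi_2(s'')=\chi_2(s').$$

(a) Take $g_y=\alpha^y$. For a sum, take powers of $\alpha$. For a product, take $s=\alpha^y\beta$, $s'=(\alpha\beta)^{y'}$ and $s''=s^{y'}$.

(b) Put $\bar\chi=(\chi_1/m_1,\chi_2/m_2)$, and give $y$ the value $\chi_1(g_y)/m_1\in\frac12\mathbb Z$. The equations $y=1$ and the sums hold. Commuting elements of a free group are powers of one element, so their images under $\bar\chi$ are linearly dependent. For a product we obtain
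$$\bar\chi(s)=(y,1),\qquad\bar\chi(s')=(y',y'),\qquad\bar\chi(s'')=(y'',y'),$$
and hence $yy'=y''$. Finally, a number $y\in\frac12\mathbb Z$ with $y^2\in\frac12\mathbb Z$ is an integer. ∎

### 4.2 A doubling map

We shall have to extend invertible $3\times3$ matrices from a surface to a polydisc. Since $\pi_1(SO(3))=\mathbb Z/2$, an odd winding number can obstruct this. The following polynomial map doubles winding numbers and makes the extension explicit.

For $\zeta=(u,v,y_1,y_1',y_2,y_2')$, put
$$\Psi_1=1+3(u-1)^2-2(u-1)^3+(u-1)(u-2)v.$$
Then $\Psi_1-\nu=w_\nu t_\nu$, where $w_\nu=u-\nu$ and $t_\nu(u,v)$ is a polynomial with $t_\nu(\nu,v)=(2\nu-3)v$. Thus $o_\nu$ is the only common complex zero of $w_\nu$ and $t_\nu$. Define
$$\delta_\nu=1-w_\nu y_\nu-t_\nu y_\nu',\qquad s_\nu=1-2w_\nu y_\nu,\qquad\Psi_2=(2-\Psi_1)s_1+(\Psi_1-1)s_2.$$
For $\Psi=(\Psi_1,\Psi_2)$ and both values of $\nu$, we have
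$$\Psi-o_\nu=\big(w_\nu t_\nu,\ s_\nu+(s_2-s_1)w_\nu t_\nu\big).\tag{1}$$

Let $\mathcal W=\{\zeta\in\mathbb R^6:\delta_1=\delta_2=0\}$. It contains $\zeta_*=(0,0,-1,0,-\frac12,0)$, and we put $x_*=\Psi(\zeta_*)=(6,-1)$. The projection $(u,v):\mathcal W\to\Omega$ is a bundle of affine planes, so it identifies $\pi_1(\mathcal W,\zeta_*)$ with $F$.

**Lemma 10.** *(a) If $\zeta\in\mathbb C^6$ and $\delta_\nu(\zeta)=0$, then $\Psi(\zeta)\neq o_\nu$. The homomorphism $\phi:F\to\pi_1(\Omega,x_*)$ induced by $\Psi|_{\mathcal W}$ satisfies $\chi_\nu\circ\phi=\pm2\chi_\nu$.*

*(b) Let $A$ be a commutative $\mathbb R$-algebra, let $h\in A$, and let $\zeta\in A^6$ satisfy $\delta_\nu(\zeta)\in(h)$. Then there is $X\in GL_3(A)$ with $X_{13}\in(h^2)$ and*
$$X\equiv\begin{pmatrix}\Psi_1(\zeta)-\nu&\Psi_2(\zeta)&0\\ *&*&0\\0&0&1\end{pmatrix}\pmod h.$$

*Proof.* We drop the index $\nu$ from $w,t,y,y'$.

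(a) If $w=0$ then $s_\nu=1$, and if $t=0$ then $s_\nu=-1$. So (1) does not vanish.

On $\mathcal W$ we deform (1) through nonvanishing maps. First scale the term containing $s_2-s_1$ to zero. Then move $(y,y')$ along the line $wy+ty'=1$ to $(w,t)/(w^2+t^2)$. After multiplying the two coordinates by positive functions, we obtain $(2wt,\,t^2-w^2)$. As a complex number this is $-\mathrm i(w+\mathrm it)^2$. Finally, the linear homotopy from $(w,t)$ to $(u-\nu,(2\nu-3)v)$ does not vanish on $\Omega$.

(b) Put $\mathbf c=(w,y')^T$ and $\mathbf r=(y,t)$, so that $\mathbf r\mathbf c\equiv1\pmod h$. Direct multiplication gives
$$\left[\begin{pmatrix}I_2&\mathbf c\\0&1\end{pmatrix}\begin{pmatrix}I_2&0\\-\mathbf r&1\end{pmatrix}\begin{pmatrix}I_2&\mathbf c\\0&1\end{pmatrix}\right]^2\equiv\begin{pmatrix}I_2-2\mathbf c\mathbf r&0\\0&-1\end{pmatrix}\pmod h.$$
The left side has determinant $1$, and its first row is congruent to $(s_\nu,-2wt,0)$. By (1), an invertible operation on the first two columns and a sign change in the third give the required congruence.

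Since $X$ is invertible, there are $\mu_1,\mu_2$ with $\mu_1X_{11}+\mu_2X_{12}\equiv1\pmod h$. From the third column subtract $X_{13}\mu_1$ times the first and $X_{13}\mu_2$ times the second. The congruence is preserved, and the new $(1,3)$ entry lies in $(h^2)$. ∎

### 4.3 Construction of the plants

**A walk.** We turn the system $\Sigma$ of Lemma 9 into a walk $k_0=0,k_1,\dots,k_L=0$ in $\{0,\dots,M\}$. Each step has one of the four types $0$, $=$, $1$, $2$. The walk is a concatenation of blocks, one per equation, and each block carries a label in $F$.

| Equation | Block | Label |
|---|---|---|
| $g_i=\kappa$ | $0\xrightarrow{0}1\xrightarrow{=}i\xrightarrow{0}0$ | $\kappa$ |
| $g_ig_j=g_l$ | $0\xrightarrow{0}i\xrightarrow{=}l\xrightarrow{0}j\xrightarrow{=}1\xrightarrow{0}0$ | $1$ |
| $\chi_\nu(g_i)=\chi_\nu(g_j)$ | $0\xrightarrow{0}i\xrightarrow{\nu}j\xrightarrow{0}0$ | $1$ |

An equation (E1) or (E2) says exactly that the ordered product of the elements $g_k^{-1}g_{k'}$, over the steps $k\xrightarrow{=}k'$ of its block, equals the label.

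**Curves.** For $1\le j\le L$, put
$$\epsilon_j=\big(z_1-k_{j-1}(j-z_2)-k_j(z_2-j+1)\big)^2-(z_2-j+1)^3(j-z_2)^3.$$
The real zero set $E_j\subset\mathbb R^2$ of $\epsilon_j$ consists of two arcs joining the *vertices* $(k_{j-1},j-1)$ and $(k_j,j)$. At its other points, $j-1<z_2<j$ and $z_1$ lies strictly between $k_{j-1}$ and $k_j$. The last claim follows from $(\theta(1-\theta))^{3/2}<\min(\theta,1-\theta)$ for $0<\theta<1$.

The curves therefore meet each other, and the line $z_1=0$, only at vertices. Curves of nonzero type are pairwise disjoint, and their vertices lie on curves of type $0$.

Let $e_0,e_=,e_1,e_2$ be the products of the $\epsilon_j$ of each type. Put
$$e=e_0e_=e_1e_2,\qquad f=\prod_{i=1}^M(z_1-i),$$
$$h_\nu=z_3(1-z_3)\,e_=\,e_\nu,\qquad b=\big((1-z_3)f,\ \ z_3z_1e_0\big).$$
The real part of the surface $Y_\nu=V(h_\nu)\subset\mathbb C^3$ consists of the planes $z_3=0$ and $z_3=1$, together with the cylinders $E_j\times\mathbb R$ of type $=$ or $\nu$. The zero set of the row $b$ is the curve
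$$V(b)=\{z_3=f=0\}\ \cup\ \{z_3=1,\ z_1e_0=0\}\ \cup\ \{f=e_0=0\}.\tag{2}$$
On $V(b)$ we have $z_3e=0$, except on the line $G=\{z_1=0,\ z_3=1\}$.

**Labels.** We compute $\psi\in\mathbb Q[z_2]^2$ such that $\gamma(z_2)=e(0,z_2)\psi(z_2)$ has two properties:

- $\gamma$ omits $o_1$ and $o_2$ on all of $\mathbb C$;
- on the real $z_2$-interval of each block, $\gamma$ is a loop representing the label.

To do so, represent the labels by a rational piecewise linear path in $\Omega$, parametrized by $[0,L]$, that is zero near the ends of the blocks. These ends are the only real zeros of $e(0,z_2)$. The quotient of the path by $e(0,z_2)$ thus has a computable Lipschitz constant, and a Bernstein approximation $\psi$ gives the second property. The equation $\gamma_1=\nu$ has finitely many complex roots, and $e(0,z_2)\ne0$ at each of them. Adding a small rational constant to $\psi_2$ gives the first property for all but finitely many constants. A gcd computation checks the choice.

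The polynomials $w_\nu(\gamma)$ and $t_\nu(\gamma)$ are coprime. Let $(\tilde y_\nu,\tilde y_\nu')$ be a Bézout pair for them in $\mathbb Q[z_2]$, and define
$$\zeta^0=\zeta_*+z_3\,e\cdot\big(\psi_1,\ \psi_2,\ \psi_1\tilde y_1,\ \psi_1\tilde y_1',\ \tfrac12\psi_1\tilde y_2,\ \tfrac12\psi_1\tilde y_2'\big).$$
Substitution shows that $\delta_\nu(\zeta^0)=0$ on $G$. So along the real part of $G$, the map $\zeta^0$ lifts $\gamma$ to $\mathcal W$.

We claim that
$$\delta_\nu(\zeta^0)\in(b),\tag{3}$$
where $(b)$ is the ideal generated by the two entries of $b$. The polynomial $\delta_\nu(\zeta^0)$ is divisible by $z_3e$, and the quotient vanishes on $G$. It therefore lies in $z_3e\cdot(z_1,1-z_3)$. Both $z_3ez_1$ and $z_3e(1-z_3)f$ lie in $(b)$. Since $f$ is a nonzero constant modulo $z_1$, so does $z_3e(1-z_3)$. This proves (3).

**Plants.** Put $x^0=\Psi(\zeta^0)$ and
$$D_\nu=\begin{pmatrix}x^0_1-\nu&x^0_2&0\\0&1&0\\0&0&1\end{pmatrix},\qquad H_\nu=\operatorname{diag}(1,1,h_\nu).$$
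Split an $8\times3$ matrix $C$ into row blocks $C_0,C_1,C_2$ with $2,3,3$ rows. Define the $3\times8$ polynomial matrix $N_\nu$ by
$$N_\nu C=(1,0,0)^T\,b\,C_0+\operatorname{diag}(h_\nu,1,1)\,C_\nu.$$
The plants are
$$P_0=0,\qquad P_\nu=-H_\nu D_\nu^{-1}N_\nu.$$
They have no pole at the origin, since $\det D_\nu(0)=6-\nu$. Put $X_\nu(C)=D_\nu+N_\nu CH_\nu$.

**Lemma 11.** *We have $V(J)=\emptyset$. A controller $C$ stabilizes the three plants on $K$ if and only if its entries lie in $A_K$ and $X_1(C),X_2(C)\in GL_3(A_K)$.*

*Proof.* We have $\det X_\nu(C)=\det D_\nu\cdot\det(I-P_\nu C)$. Expand this in the $3\times3$ minors of $\binom IC$, which are linearly independent polynomials in the entries of $C$. The coefficient vector $\tilde p_\nu$ is polynomial in $z$ and proportional to $p_\nu$.

Fix $z\in\mathbb C^3$. By a choice of $C_0$ with zero third column, we can make the first two entries of the first row of $X_\nu$ not both zero. This is clear if $b(z)\ne0$. Otherwise it follows from (3) and Lemma 10(a). A choice of the second row of $C_\nu$ then makes $\det X_\nu\ne0$. On the other hand, taking that row to be $(0,-1,0)$ makes $\det X_\nu=0$, whatever the other rows are.

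Hence $1$, $\det X_1$ and $\det X_2$ are linearly independent functions of $C$ at every $z$. So $\tilde p_\nu$ is the vector of reduced minors up to a constant, and $V(J)=\emptyset$. Stabilizing $P_0=0$ on $K$ means that $C$ has entries in $A_K$. The remaining assertion follows from Lemma 1. ∎

### 4.4 From a controller to an integer solution

**Proposition 12.** *If a controller stabilizes the three plants on the real box $[0,M]\times[0,L]\times[0,1]$, then the Diophantine equation has an integer solution.*

*Proof.* Let $Q$ consist of the first two columns of $C_0$. Then $x=x^0+bQ$ is a continuous map from the box to $\mathbb R^2$. On $Y_\nu$, the first row of $X_\nu(C)$ is $(x-o_\nu,0)$, so $x\ne o_\nu$ there. On $V(b)$ we have $x=x^0$, and $x^0=x_*$ wherever $z_3e=0$. Along $G$, over the interval of a block, $x$ represents the image of the label under $\phi$.

The bottom face $z_3=0$ is mapped into $\Omega$, and $x=x_*$ on its segments $z_1=1,\dots,M$. Let $g_i\in\pi_1(\Omega,x_*)$ be the class of $x$ along a path in this face from $z_1=1$ to $z_1=i$. The face is simply connected, so any path in it from $z_1=k$ to $z_1=k'$, with $k,k'\geq1$, has class $g_k^{-1}g_{k'}$.

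Choose one arc of each $E_j$, and consider the class of $x$ along its copy in the top face $z_3=1$. For type $0$ this class is trivial, by (2). For a step $k\to k'$ of nonzero type, the product of the arc with $[0,1]$ is a rectangle, and $x=x_*$ on its two vertical sides by (2). There are two cases.

- For type $=$, the rectangle is mapped into $\Omega$. The top class is therefore $g_k^{-1}g_{k'}$.
- For type $\nu$, the image of the rectangle avoids $o_\nu$. The top class therefore has the same winding number $\chi_\nu$ as $g_k^{-1}g_{k'}$.

The top face is also simply connected and mapped into $\Omega$. So in each block the product of the top classes equals the class along $G$. These identities imply the equations of $\Sigma$ with constants $\phi(\kappa)$. Lemmas 10(a) and 9(b) finish the proof. ∎

### 4.5 From an integer solution to a controller

The next lemma passes from real points to complex points. We write $\theta^*(z)=\overline{\theta(\bar z)}$.

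**Lemma 13.** *Let $\mathcal C\subset\mathbb C^n$ be an algebraic curve invariant under conjugation, and let $K=\rho\,\overline{\mathbb U}^n$. Let $v,\mu\in\mathbb R[z]$ each have finitely many zeros on $\mathcal C$, with none in common. If $v$ has no zero on $\mathcal C\cap K\cap\mathbb R^n$, then there is $\varphi\in\mathbb R[z]$ such that $v+\mu\varphi$ has no zero on $\mathcal C\cap K$.*

*Proof.* Regard $\mathcal C$ as a reduced Stein space. It has the homotopy type of a graph, so $H^1(\mathcal C,\mathcal O^*)=H^2(\mathcal C,\mathbb Z)=0$. Choose one point from each conjugate pair of nonreal zeros of $v$ on $\mathcal C$. There is then $\theta\in\mathcal O(\mathcal C)$ that equals $v$ times a unit near the chosen points and has no other zeros. Hence $v=w\,\theta\theta^*$, where $w=w^*$ is holomorphic and has no zero on $\mathcal C\cap K$.

At the zeros of $\mu$ on $\mathcal C$, the function $\theta\theta^*$ is nonzero, and it is positive at the real ones. We can thus choose local logarithms of $\theta\theta^*$ at these points, compatible with conjugation. By Hermite interpolation, some polynomial $\eta$ agrees with these logarithms modulo $\mu$. Replacing $\eta$ by $(\eta+\eta^*)/2$ makes it real. Then
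$$\varphi_0=w\,\big(\exp(\eta)-\theta\theta^*\big)/\mu$$
is holomorphic on $\mathcal C$. It satisfies $\varphi_0^*=\varphi_0$ and $v+\mu\varphi_0=w\exp(\eta)$.

By Cartan's Theorem B, $\varphi_0$ extends to an entire function $\Phi$. A sufficiently long Taylor polynomial of $(\Phi+\Phi^*)/2$ is the required $\varphi$. ∎

**Proposition 14.** *If the Diophantine equation has an integer solution, then for every $\rho>0$ some controller stabilizes the three plants on $K=\rho\,\overline{\mathbb U}^3$.*

*Proof.* Let $(g_i)$ solve $\Sigma$ in $F$. Let $a=z_3e\psi$ be the pair formed by the first two coordinates of $\zeta^0$.

*Step 1: a continuous map.* We construct $\xi:\mathbb R^3\to\mathbb R^2$ such that, at real points, $\xi=a$ on $V(b)$ and $\xi\ne o_\nu$ on $Y_\nu$.

Choose a path $\xi_0:\mathbb R\to\Omega$ that vanishes at $1,\dots,M$ and represents $g_i$ on $[1,i]$. Put $\xi=\xi_0(z_1)$ on the plane $z_3=0$ and on the cylinders of type $=$.

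In the plane $z_3=1$, consider the graph formed by $G$ and the curves $E_j$. Put $\xi=\gamma$ on $G$, put $\xi=\xi_0(z_1)$ on the curves of type $=$, and put $\xi=0$ on the other curves. The fundamental group of this graph is generated by the closed curves $E_j$ and one circuit per block. Each $E_j$ has null-homotopic image, because $\xi$ depends only on $z_1$ there. Each block circuit has null-homotopic image, because $(g_i)$ solves $\Sigma$. So $\xi$ lifts to the universal cover of $\Omega$, which is homeomorphic to $\mathbb R^2$. Extending the lift by Tietze's theorem extends $\xi$ to a map of the whole plane into $\Omega$.

For a step $i\xrightarrow{\nu}j$, the loop traced by $\xi_0$ between $i$ and $j$ has winding number zero about $o_\nu$. On the corresponding cylinder, let $\xi$ be a null-homotopy of this loop in $\mathbb R^2\setminus\{o_\nu\}$ with fixed endpoints. Use $z_3$ as the time parameter, and keep the homotopy stationary outside $[0,1]$.

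Put $\xi=0$ on the vertical lines $\{f=e_0=0\}$. These definitions agree on overlaps, and Tietze's theorem extends them to $\mathbb R^3$.

*Step 2: a polynomial map.* At each real point, $\xi(z)=a(z)+b(z)Q_z$ for some $Q_z\in\mathbb R^{2\times2}$. A partition of unity and Weierstrass approximation give $Q\in\mathbb R[z]^{2\times2}$ such that $(u,v)=a+bQ$ is as close to $\xi$ as we wish on $[-\rho,\rho]^3$. In particular, we may assume that $(u,v)\neq o_\nu$ on $Y_\nu\cap K\cap\mathbb R^3$.

The row $b$ does not vanish identically on any component of $Y_\nu$. After a small generic constant change in the first column of $Q$, the set
$$\mathcal C=\big(Y_1\cap\{u=1\}\big)\cup\big(Y_2\cap\{u=2\}\big)$$
is therefore a curve or empty. On $V(b)$, the pair $(u,v)$ equals $0$ off $G$ and $\gamma$ on $G$. Hence $\mathcal C\cap V(b)$ is finite, and $v\ne0$ on it.

Choose $\tau\in\mathbb R^2$ such that $\mu=b\tau$ has finitely many zeros on $\mathcal C$. After a small generic constant change in the second column of $Q$, the polynomial $v$ has finitely many zeros on $\mathcal C$, none shared with $\mu$. Let $\varphi$ be given by Lemma 13, and add $\tau\varphi$ to the second column of $Q$. Now $(u,v)\ne o_\nu$ on all of $Y_\nu\cap K$.

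*Step 3: the controller.* The polynomials $w_\nu(u,v)$, $t_\nu(u,v)$ and $h_\nu$ have no common zero in $K$. By Theorem 2, there are $\hat y_\nu,\hat y_\nu'\in A_K$ with
$$w_\nu\hat y_\nu+t_\nu\hat y_\nu'\equiv1\pmod{h_\nu}.$$

Let $\zeta^1$ be $\zeta^0$ with its first two coordinates replaced by $(u,v)$. Then $\zeta^1\equiv\zeta^0$ modulo $(b)$, so $\delta_\nu(\zeta^1)\in(b)$ by (3). For each $\nu$, add $\delta_\nu(\zeta^1)\,(\hat y_\nu,\hat y_\nu')$ to the coordinates $(y_\nu,y_\nu')$ of $\zeta^1$. The resulting $\zeta\in A_K^6$ satisfies
$$\zeta\equiv\zeta^0\ \text{ modulo }(b),\qquad\delta_\nu(\zeta)\in(h_\nu).$$
Consequently $\Psi(\zeta)=x^0+b\tilde Q$ for some $\tilde Q\in A_K^{2\times2}$. Put $C_0=(\tilde Q\;\;0)$.

Let $X_\nu\in GL_3(A_K)$ be the matrix given by Lemma 10(b) for $h=h_\nu$. Consider the difference
$$X_\nu-D_\nu-(1,0,0)^TbC_0H_\nu.$$
Its first row and third column are divisible by $h_\nu$, and its $(1,3)$ entry is divisible by $h_\nu^2$. It therefore equals $\operatorname{diag}(h_\nu,1,1)\,C_\nu H_\nu$ for some $C_\nu\in A_K^{3\times3}$. The controller with blocks $C_0,C_1,C_2$ satisfies $X_\nu(C)=X_\nu$, and Lemma 11 applies. ∎

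*Proof of Theorem 8.* The constructions of Sections 4.1 and 4.3 are effective over $\mathbb Q$. Substitute $(M+L)z$ for $z$ in the plants. The box of Proposition 12 then lies in $[-1,1]^3$, which gives (b). Every compact set lies in a polydisc, so Proposition 14 gives (a). Lemma 11 gives $V(J)=\emptyset$. ∎

**Corollary 15.** *Fix $n\ge3$ and a compact set $K\subset\mathbb C^n$ containing $[-1,1]^n$. No algorithm decides whether three plants in $\mathbb Q(z_1,\dots,z_n)^{3\times8}$ have a common stabilizing controller on $K$. For $K=\overline{\mathbb U}^n$, no computable function of the plants bounds the least degree of such a controller when one exists.*

*Proof.* Regard the plants of Theorem 8 as plants in $n$ variables. By Lemma 11, a common controller on $[-1,1]^n$ restricts to one on the slice $z_4=\dots=z_n=0$. The first claim now follows from the undecidability of Hilbert's tenth problem (Matiyasevich, 1993).

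On the polydisc, the existence of a common controller with numerators and denominators of bounded degree is a first-order statement over $\mathbb R$. It is decidable by Tarski's theorem, so a computable degree bound would contradict the first claim. ∎

## 5. Examples

**Pairs can succeed while the triple fails.** For a nonzero polynomial $\mu(z)$, consider the 1D plants
$$P_0=(0,\ 0),\qquad P_1=(1,\ 0),\qquad P_2=\frac{(2z^2-1,\ \mu)}{2z^2+z-1}.$$
Their reduced minors are $p_0=(1,0,0)$, $p_1=(1,-1,0)$ and
$$p_2=z\,p_0+(2z^2-1)\,p_1-(0,0,\mu),$$
so $J=(\mu)$.

Take $\mu=(z^2-1)(4z^2-1)$. Any two of the $p_i$ are independent at every complex point, so any two of the plants have a common controller. At the four roots of $\mu$, the pair $(z,\,2z^2-1)$ takes all four sign patterns. Each root excludes a different sign vector in (S), so the three plants have no common controller.

For $\mu=z^2-1$, two sign vectors survive. The controller $C=(-1,4)^T$ gives the stable closed-loop polynomials $1$, $2$ and $z+2$.

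**Two copies of a scalar triple.** Let $n_i/d_i$ be any three distinct scalar 1D plants in lowest terms, and put $P_i=(n_i/d_i)I_2$. The differences have rank two, so Theorem 4 applies. Up to fixed signs, repetitions and zero entries, $p_i=(d_i^2,\,d_in_i,\,n_i^2)$. Since $d_i^2+n_i^2>0$ on the real line, (S) holds. A coupled $2\times2$ controller therefore always exists, even when the scalar plants have no common controller.

**Gain scheduling.** Take $K=\overline{\mathbb U}\times[-1,1]^2$ in Corollary 15. The plants of Theorem 8 are then 1D plants in $z_1$ depending on two real parameters. They are defined for every parameter value, because $e$ always has a root in $z_1$ and $\det D_\nu=6-\nu$ there. Each frozen triple has $V(J)=\emptyset$, so it has a common controller by Theorem 4. Yet it is undecidable whether one controller, rational in $z_1$ and in the parameters, stabilizes the three plants on $K$.

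Our results leave open the triples of scalar type in one variable, and general triples in two variables.
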